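# A Short Solution of a Recovery Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an integrable function on $\mathbb{R}^n$ whose Fourier transform does not vanish near a point $\boldsymbol{\omega}_0$, and let

$$f(\mathbf{x})=\sum_{j=1}^m c_j\,G(\mathbf{x}-\mathbf{t}_j),\qquad m\le M,$$

with non-zero coefficients $c_j$ and distinct shifts $\mathbf{t}_j\in\mathbb{R}^n$. Buhmann and Pinkus showed that the coefficients and shifts can be recovered from $f$, $G$ and $M$. We give a short constructive proof. It uses the same data as theirs, namely the derivatives of $\hat f/\hat G$ at $\boldsymbol{\omega}_0$ of order at most $2M-1$. It rests on one identity, which follows from the pigeonhole principle, and it needs neither matrices nor generic directions.

## §1. Introduction

Suppose that two functions $f$ and $G$ on $\mathbb{R}^n$ are related by

$$f(\mathbf{x})=\sum_{j=1}^m c_j\,G(\mathbf{x}-\mathbf{t}_j),\qquad \mathbf{x}\in\mathbb{R}^n. \tag{1}$$

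We are told $f$, $G$ and a bound $M\ge m$, and are asked for $m$, the $c_j$ and the $\mathbf{t}_j$. After collecting terms we may assume that the $c_j$ are non-zero and the $\mathbf{t}_j$ distinct. The main theorem of Buhmann and Pinkus [1, Theorem 3] solves this problem when $G$ is integrable and $\hat G$ is non-zero near some point. Our purpose is to give a simpler proof of that theorem. We also comment on their companion problem, in which $g:\mathbb{R}\to\mathbb{R}$ is known and

$$f(\mathbf{x})=\sum_{j=1}^m c_j\,g(\mathbf{a}_j\cdot\mathbf{x}-b_j),\qquad \mathbf{x}\in\mathbb{R}^n. \tag{2}$$

We do not consider their further problem of finding an unknown $G$.

As in [1], the Fourier transform turns (1) into an exponential sum with frequencies $\mathbf{t}_j$. Uniqueness alone then follows from the linear independence of exponentials. The real task is to find the parameters from finitely many data, which is Prony's problem in several variables. The solutions known to us are of two kinds.

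The first kind projects the $\mathbf{t}_j$ onto lines. The proof in [1] establishes a univariate interpolation theorem under a rank condition on a Hankel matrix. It then searches $\binom M2(n-1)+n$ directions for $n$ along which no two shifts collide. Finally it matches the projections by means of their coefficients, with a further argument when some coefficients are equal. Later projection methods may be found in [3], [4] and [10]. That of Cuyt and Lee [3] avoids the matching, but must still treat collisions separately.

The second kind factors a multivariate Hankel or Toeplitz matrix through a Vandermonde matrix, which has to be shown to have full rank. Kunis, Peter, Römer and von der Ohe [6] describe the points in this way as the common zeros of the polynomials in a kernel, and leave the computation of these zeros to other methods. Sauer [11], Mourrain [9], and Ehler, Kunis, Peter and Richter [5] obtain the points by constructing commuting matrices and finding their joint eigenvalues.

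We need none of these steps. We write down, directly in terms of the data, the polynomial

$$\prod_{j=1}^m \boldsymbol{\gamma}\cdot(\mathbf{x}-\mathbf{t}_j)$$

in the variables $\mathbf{x}$ and $\boldsymbol{\gamma}$. This is essentially the classical Chow form, or $u$-resultant, of the shifts. For $n=1$ our identity is Heine's formula from the theory of orthogonal polynomials [12, §2.2], and Lindsay [8] used the same representation of Hankel determinants to study the number of support points of a distribution. What we add is the replacement of the squared Vandermonde determinant in that formula by a product of squared Euclidean distances. We have not seen this device applied to the recovery problem.

Section 2 contains the identity, and Section 3 the proof of the recovery theorem (Theorem 2). Neither depends on any of the works cited. Section 4 concerns (2) and is not needed for Theorem 2.

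## §2. An Identity for Finite Sums

Let $\mathbf{t}_1,\dots,\mathbf{t}_m$ be distinct points of $\mathbb{R}^n$, and let $w_1,\dots,w_m$ be non-zero complex numbers. For a polynomial $p$ in $\mathbf{y}\in\mathbb{R}^n$ put

$$L(p)=\sum_{j=1}^m w_j\,p(\mathbf{t}_j). \tag{3}$$

To a polynomial in $k$ vector variables $\mathbf{y}_1,\dots,\mathbf{y}_k$ we may apply $L$ in each variable in turn. Call the resulting linear functional $L_k$, so that

$$L_k(\mathbf{y}_1^{\boldsymbol{\alpha}_1}\cdots\mathbf{y}_k^{\boldsymbol{\alpha}_k})=L(\mathbf{y}^{\boldsymbol{\alpha}_1})\cdots L(\mathbf{y}^{\boldsymbol{\alpha}_k}). \tag{4}$$

With $\|\cdot\|$ the Euclidean norm, we set $S_0(p)=1$ and

$$S_k(p)=L_k\Big(p(\mathbf{y}_1)\cdots p(\mathbf{y}_k)\prod_{1\le r<s\le k}\|\mathbf{y}_r-\mathbf{y}_s\|^2\Big),\qquad k\ge1. \tag{5}$$

**Proposition 1.** *For $L$ as in (3), the largest $k$ with $S_k(1)\ne0$ is $m$, and for every polynomial $p$*

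$$\prod_{j=1}^m p(\mathbf{t}_j)=\frac{S_m(p)}{S_m(1)}. \tag{6}$$

**Proof:** By (3),

$$S_k(p)=\sum_{j_1,\dots,j_k=1}^m\ \prod_{r=1}^k w_{j_r}\,p(\mathbf{t}_{j_r})\prod_{r<s}\|\mathbf{t}_{j_r}-\mathbf{t}_{j_s}\|^2 .$$

A term with a repeated index is zero. If $k>m$, every term has a repeated index. If $k=m$, only the $m!$ permutations of $1,\dots,m$ remain, and they all give the same term. Hence

$$S_m(p)=C\prod_{j=1}^m p(\mathbf{t}_j),\qquad C=m!\,w_1\cdots w_m\prod_{r<s}\|\mathbf{t}_r-\mathbf{t}_s\|^2\ne0,$$

and $p=1$ gives $C=S_m(1)$. ■

## §3. Recovering the Shifts and Coefficients

We can now prove [1, Theorem 3], together with the bound on the order of the derivatives announced in [1, §2]. Our convention is $\hat G(\boldsymbol{\omega})=\int G(\mathbf{x})e^{-i\boldsymbol{\omega}\cdot\mathbf{x}}\,d\mathbf{x}$.

**Theorem 2.** *Let $G\in L^1(\mathbb{R}^n)$, with $\hat G$ non-zero in a neighbourhood of $\boldsymbol{\omega}_0$. Let $f$ have the form (1), with non-zero $c_j$, distinct $\mathbf{t}_j\in\mathbb{R}^n$, and $m\le M$ for a given $M$. Then $m$ and the pairs $(c_j,\mathbf{t}_j)$ are determined, up to their order, by the derivatives of $\hat f/\hat G$ at $\boldsymbol{\omega}_0$ of order at most $2M-1$. They are obtained by finitely many explicit evaluations and by finding the zeros of $n$ univariate polynomials of degree $m$.*

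**Proof:** Near $\boldsymbol{\omega}_0$ the function $h=\hat f/\hat G$ equals $\sum_j c_je^{-i\mathbf{t}_j\cdot\boldsymbol{\omega}}$. Define $L$ by (3) with $w_j=c_je^{-i\mathbf{t}_j\cdot\boldsymbol{\omega}_0}$. Then

$$L(\mathbf{y}^{\boldsymbol{\alpha}})=i^{|\boldsymbol{\alpha}|}\,\partial^{\boldsymbol{\alpha}}h(\boldsymbol{\omega}_0),$$

so we know $L$ on all polynomials of degree at most $2M-1$. If $\deg p\le1$, the polynomial in (5) has degree at most $2k-1$ in each $\mathbf{y}_r$. By (4) we can therefore compute $S_k(p)$ for all such $p$ and all $k\le M$.

Proposition 1 now gives $m$, as the largest $k\le M$ with $S_k(1)\ne0$. Applied to $p(\mathbf{y})=\boldsymbol{\gamma}\cdot(\mathbf{x}-\mathbf{y})$, with $\mathbf{x}$ and $\boldsymbol{\gamma}$ left as variables, it also gives the polynomial

$$\Phi(\mathbf{x},\boldsymbol{\gamma})=\frac{S_m(p)}{S_m(1)}=\prod_{j=1}^m\boldsymbol{\gamma}\cdot(\mathbf{x}-\mathbf{t}_j). \tag{7}$$

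A product of polynomials is zero only if a factor is zero. Thus $\mathbf{x}$ is a shift if and only if $\Phi(\mathbf{x},\cdot)$ is the zero polynomial. At most $m^n$ points $\mathbf{x}$ need be tested, since for the $\nu$th unit vector $\mathbf{e}_\nu$ the univariate polynomial $\Phi(\mathbf{x},\mathbf{e}_\nu)=\prod_j(x_\nu-t_{j\nu})$ has the $\nu$th coordinates of the shifts as its zeros.

Finally, $q_j(\mathbf{y})=\prod_{\ell\ne j}\|\mathbf{y}-\mathbf{t}_\ell\|^2$ has degree $2m-2$ and vanishes at every shift except $\mathbf{t}_j$. Hence

$$c_j=e^{i\mathbf{t}_j\cdot\boldsymbol{\omega}_0}\,\frac{L(q_j)}{q_j(\mathbf{t}_j)}.\qquad ■$$

**Remark:** For $n=1$, Heine's formula says that $S_k(1)$ is $k!$ times the Hankel determinant $\det\big(L(y^{r+s})\big)_{r,s=0}^{k-1}$. Using such determinants along a fixed direction $\boldsymbol{\gamma}$, as in [1], thus amounts to putting $(\boldsymbol{\gamma}\cdot(\mathbf{y}_r-\mathbf{y}_s))^2$ in place of $\|\mathbf{y}_r-\mathbf{y}_s\|^2$ in (5). The former can vanish at two distinct points, and this forces the search for good directions. The latter cannot. Moreover the coefficients cancel in (7), so it does not matter whether some of them are equal.

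**Remark:** If derivatives of order $2m$ are also allowed, we may take $p(\mathbf{y})=\|\mathbf{x}-\mathbf{y}\|^2$ in (6). This yields the single polynomial $\prod_j\|\mathbf{x}-\mathbf{t}_j\|^2$, whose real zeros are exactly the shifts.

**Remark:** The number of tests can be kept to at most $nm^2$ by adding one coordinate at a time. Indeed, $(x_1,\dots,x_\nu)$ begins some shift if and only if $\Phi(\mathbf{x},\boldsymbol{\gamma})$ vanishes for all $\boldsymbol{\gamma}$ with $\gamma_{\nu+1}=\dots=\gamma_n=0$, and at most $m$ such vectors survive at each stage. Even so, the expansion of (5) grows rapidly with $k$, and we make no claim of numerical efficiency or stability. For computation the matrix methods of §1 are the natural choice. Several of them also admit complex points, whereas we have used that the shifts in (1) are real.

## §4. Sums with Dilates

When all the $b_j$ in (2) are zero, the same argument gives [1, Proposition 5].

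**Corollary 3.** *Let $f(\mathbf{x})=\sum_{j=1}^m c_j\,g(\mathbf{a}_j\cdot\mathbf{x})$, with non-zero $c_j$, distinct $\mathbf{a}_j\in\mathbb{R}^n$ and $1\le m\le M$. Suppose that $g$ is $C^{2m-1}$ near $0$ and that $g^{(k)}(0)\ne0$ for $0\le k\le 2m-1$. Then $m$ and the pairs $(c_j,\mathbf{a}_j)$ can be recovered, up to their order, from $f$, $g$ and $M$.*

**Proof:** Let $N\le M$ be the largest integer such that $g$ satisfies these conditions with $N$ in place of $m$. Then $N$ is known, and $m\le N$. For $|\boldsymbol{\alpha}|\le2N-1$,

$$\frac{\partial^{\boldsymbol{\alpha}}f(\mathbf{0})}{g^{(|\boldsymbol{\alpha}|)}(0)}=\sum_{j=1}^m c_j\,\mathbf{a}_j^{\boldsymbol{\alpha}} .$$

So we know the functional (3), with weights $c_j$ and points $\mathbf{a}_j$, up to degree $2N-1$. The proof of Theorem 2 recovers the weights and points from this information. ■

General $b_j$ are the subject of [1, Theorem 6]. As printed, that theorem is vacuous. Its hypotheses include $g\in C^1(\mathbb{R})$, $g,g'\in L^1(\mathbb{R})$ and $\widehat{g'}(0)\ne0$. But the smoothness and integrability force $g(s)\to0$ as $|s|\to\infty$, so that $\widehat{g'}(0)=\int g'=0$.

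Nor can the condition on the Fourier transforms simply be deleted. For $g(s)=e^{-s^2}$ we may replace $(\mathbf{a}_j,b_j)$ by $(-\mathbf{a}_j,-b_j)$ without changing $f$. For completeness we show that, when $n\ge2$, such a symmetry of $g$ is the only obstacle to uniqueness. We claim no novelty for this. Results of the same kind for neural networks are in [7], and sums of ridge functions with unknown directions are identified in [2]. We offer no substitute when $n=1$.

**Proposition 4.** *Let $n\ge2$. Let $g:\mathbb{R}\to\mathbb{R}$ be continuous, integrable and not identically zero, with $g(s)\to0$ as $|s|\to\infty$. Let $f$ have the form (2), with non-zero real $c_j$ and non-zero, pairwise linearly independent $\mathbf{a}_j$. Then $f$ determines $m$ and the individual summands. Together with $g$ it determines the triples $(c_j,\mathbf{a}_j,b_j)$, up to their order, unless $g(s)\equiv\varepsilon\,g(\beta-s)$ for some $\beta\in\mathbb{R}$ and $\varepsilon=\pm1$.*

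**Proof:** For $\mathbf{v}\in\mathbb{R}^n$ the function

$$f_{\mathbf{v}}(\mathbf{x})=\lim_{\lambda\to\infty}f(\mathbf{x}+\lambda\mathbf{v})$$

is the sum of those terms of (2) for which $\mathbf{v}$ lies in the hyperplane $H_j=\mathbf{a}_j^\perp$. It is zero if $\mathbf{v}$ lies in no $H_j$. It is the $j$th summand, and so not identically zero, if $\mathbf{v}$ lies in $H_j$ alone. Since the hyperplanes are distinct, such $\mathbf{v}$ are dense in $H_j$. The closure of $\{\mathbf{v}:f_{\mathbf{v}}\not\equiv0\}$ is therefore $H_1\cup\dots\cup H_m$. This union contains no other hyperplane, so we obtain $m$, the $H_j$, and then the summands.

Suppose that one summand has two representations,

$$c\,g(\mathbf{a}\cdot\mathbf{x}-b)=c'g(\mathbf{a}'\cdot\mathbf{x}-b').$$

Both belong to the same hyperplane, so $\mathbf{a}'=d\,\mathbf{a}$ with $d\ne0$. Hence $g(s)\equiv\varepsilon\,g(ds+\beta)$, where $\varepsilon=c'/c$ and $\beta=db-b'$. Comparing maximum norms gives $|\varepsilon|=1$, and comparing $L^1$ norms then gives $|d|=1$. The case $d=-1$ is the stated exception. If $d=1$, then $|g(s)|\equiv|g(s+\beta)|$, and the decay of $g$ forces $\beta=0$. Then $\varepsilon=1$, and the two triples agree. ■

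## References

1. Buhmann, M. D. and A. Pinkus, *On a recovery problem*, Ann. Numer. Math. 4 (1997), 129–142.
2. Buhmann, M. D. and A. Pinkus, *Identifying linear combinations of ridge functions*, Adv. Appl. Math. 22 (1999), 103–118.
3. Cuyt, A. and W.-s. Lee, *Multivariate exponential analysis from the minimal number of samples*, arXiv:1610.06329.
4. Diederichs, B. and A. Iske, *Parameter estimation for bivariate exponential sums*, Hamburger Beiträge zur Angewandten Mathematik 2015-04, 2015.
5. Ehler, M., S. Kunis, T. Peter and C. Richter, *A randomized multivariate matrix pencil method for superresolution microscopy*, arXiv:1805.02485.
6. Kunis, S., T. Peter, T. Römer and U. von der Ohe, *A multivariate generalization of Prony's method*, Linear Algebra Appl. 490 (2016), 31–47.
7. Kůrková, V. and P. C. Kainen, *Functionally equivalent feedforward neural networks*, Neural Computation 6 (1994), 543–558.
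8. Lindsay, B. G., *On the determinants of moment matrices*, Ann. Statist. 17 (1989), 711–721.
9. Mourrain, B., *Polynomial-exponential decomposition from moments*, arXiv:1609.05720.
10. Plonka, G. and M. Wischerhoff, *How many Fourier samples are needed for real function reconstruction?*, J. Appl. Math. Comput. 42 (2013), 117–137.
11. Sauer, T., *Prony's method in several variables*, arXiv:1602.02352.
12. Szegő, G., "Orthogonal Polynomials", 4th ed., American Mathematical Society, Providence, 1975.
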